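\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hI}{\widehat{\cI}}

\begin{document}

\begin{center}
{\sc \Large A short proof for high-dimensional selection by thresholding:\\ consistency of the LOL procedure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent This paper deals with variable selection by LOL (Learning Out of Leaders), a two-step thresholding procedure for linear models. Mougeot, Picard and Tribouley (2011) derived its consistency from deviation inequalities established in a companion paper. We give a self-contained proof made of one union bound and one elementary inequality used twice. It needs neither their sparsity conditions nor their bound on the dimension. It also asks less of the significant coefficients, and its exponential rate is at least as good. The original proof uses two conditions which are missing from the printed theorem. We make them explicit, and we show by examples that the theorem is false without them.
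\end{abstract}

\section{Introduction}

Let us start from a linear model $Y=X\beta+\eps$ in which the number $p$ of predictors may far exceed the number $n$ of observations, and suppose that we wish to identify the predictors with large coefficients. Mougeot, Picard and Tribouley (2011), hereafter MPT, met this question when choosing instruments for growth regressions. They answered it with the LOL procedure, which keeps the predictors most correlated with $Y$ (the leaders), regresses $Y$ on them, and discards those with a small fitted coefficient. Their main theorem says that the right set is recovered up to an exponentially small probability.

Their proof bounds the numbers of false negatives and false positives by sums of squares over three random sets of indices. These sums are handled by two lemmas, taken from the analysis of the prediction error in Mougeot, Picard and Tribouley (2010). We know of no other proof. Our goal is to show that the theorem can be obtained directly, coordinate by coordinate. There are two steps.

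$\bullet$ Every empirical correlation is close to the corresponding coefficient, so every leader has a sizeable coefficient. Since the $\ell_1$ norm of the coefficients is bounded, there are few leaders.

$\bullet$ Since there are few leaders, their Gram matrix is diagonally dominant. The regression then at most doubles the error bound of the first step, and no significant leader is discarded.

\medskip

The tools come from two lines of work. The first studies selection by correlations alone, where comparing a correlation with its coefficient is the standard argument: see Donoho, Elad and Temlyakov (2006), Bajwa, Calderbank and Jafarpour (2010), and, closest to our first step, Genovese, Jin and Wasserman (2009, Lemma 2) and Ben-Haim, Eldar and Elad (2010, Theorem 4). These last two results take the number of nonzero coefficients as known. The second line studies errors in sup-norm. Lounici (2008) separates the diagonal of the Gram matrix from the rest, as we do, for the Lasso and the Dantzig selector. Sup-norm bounds for least squares after selection are given by Huang, Jiao, Liu and Lu (2017) under a coherence condition, and by Chen, Li, Tian and Zhu (2026) for random designs. The matrix inequality of our second step is a case of the bound of Varah (1975). We claim none of these tools as new, and we reprove the little that we use. Our contribution is to link the two steps through the $\ell_1$ bound, which removes the need for the lemmas of MPT and for their sparsity conditions.

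The plan is the following. Section~\ref{sec:lol} gives the procedure, the assumptions and Theorem~\ref{thm}, which is compared with the statement of MPT. Section~\ref{sec:ex} shows that their printed statement has to be amended. Section~\ref{sec:proof} contains the whole proof and does not depend on Section~\ref{sec:ex}.

\section{LOL and its selection properties}\label{sec:lol}

\subsection{The procedure}

The predictors $X_1,\ldots,X_p\in\R^n$ are deterministic and nonzero, and $p\ge2$. Put $\sigma_\ell^2=X_\ell^tX_\ell/n$, and let $\widetilde X$ have columns $X_\ell/\sigma_\ell$. The Gram matrix, the coherence and the correlations are
$$
G=\frac1n\widetilde X^t\widetilde X,\qquad \tau_n=\max_{\ell\ne m}|G_{\ell m}|,\qquad K=\frac1n\widetilde X^tY .
$$
Thus $G_{\ell\ell}=1$. (The factor $1/n$ in $K$, implicit in MPT, is written in their 2010 paper.) Let $|K|_{(1)}\ge\cdots\ge|K|_{(p)}$ be the ordered moduli and let $N=\lfloor1/\tau_n\rfloor$. We set $|K|_{(N)}=0$ if $N>p$ or $\tau_n=0$.

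Given thresholds $t_n,s_n>0$, the algorithm LOL$(X,Y,t_n,s_n)$ first forms the set of leaders
$$
\cJ=\{\ell:\ |K_\ell|\ge |K|_{(N)}\vee t_n\}.
$$
It then computes the least squares coefficients on the normalized leaders, and thresholds them:
$$
\ha_\cJ=G_\cJ^{-1}K_\cJ,\qquad \hI=\{\ell\in\cJ:\ |\ha_\ell|\ge s_n\}.
$$
Here $G_\cJ$ and $K_\cJ$ are the restrictions of $G$ and $K$ to $\cJ$. The invertibility of $G_\cJ$ will be part of what is proved.

\subsection{Assumptions on the model}

We observe $Y=X\beta+\eps=\widetilde X\alpha+\eps$, where $\alpha_\ell=\sigma_\ell\beta_\ell$. The errors are independent and satisfy $E\,e^{\lambda\eps_i}\le e^{\lambda^2\eta^2/2}$ for some $\eta>0$ and all real $\lambda$, as $N(0,\eta^2)$ variables do. The conditions on the coefficients are the following.

\begin{itemize}
\item {\bf Size:} for some $M>0$,
\begin{equation}\label{size}
\sum_{\ell=1}^p|\alpha_\ell|\le M.
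\end{equation}
\item {\bf Significance:} for some $\mu_n>0$, the set to be recovered is
\begin{equation}\label{signif}
\cI=\{\ell:\ |\alpha_\ell|\ge\mu_n\}.
\end{equation}
\item {\bf Separation:} the other coefficients are small,
\begin{equation}\label{sep}
|\alpha_\ell|\le t_n/2\quad\mbox{for all }\ell\notin\cI .
\end{equation}
\end{itemize}
Condition (\ref{sep}) is automatic when $\cI$ is the support of $\beta$, which is how MPT first introduce $\cI$.

\subsection{Performances}

\begin{theorem}\label{thm}
Let the thresholds satisfy
\begin{equation}\label{thr}
t_n\ \ge\ s_n\vee 4M\tau_n\vee 12\eta\sqrt{\log p/n}.
\end{equation}
If (\ref{size}), (\ref{signif}) and (\ref{sep}) hold with $\mu_n\ge2t_n$, then
$$
P(\hI=\cI)\ \ge\ 1-\exp\left(-\frac{nt_n^2}{64\eta^2}\right)\ \ge\ 1-\exp\left(-\frac{ns_n^2}{64\eta^2}\right).
$$
\end{theorem}

The theorem follows from the next proposition, which treats the two kinds of error separately and assumes nothing on $\beta$ except the size condition.

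\begin{proposition}\label{prop}
Assume (\ref{size}) and (\ref{thr}). On an event of probability at least $1-\exp(-nt_n^2/(64\eta^2))$, the procedure is well defined and both of the following hold.
\begin{itemize}
\item {\bf False negatives:} every index with $|\alpha_\ell|\ge2t_n$ belongs to $\hI$.
\item {\bf False positives:} no index with $|\alpha_\ell|\le t_n/2$ belongs to $\hI$.
\end{itemize}
\end{proposition}

Let us compare with Theorem 1 of MPT. As printed, it asserts that $P(\hI=\cI)\ge1-\exp(-cns_n^2)$ under (\ref{size}), (\ref{signif}) and
\begin{gather}
t_n\ge s_n\vee\tau_n\vee\sqrt{\log p/n},\label{old1}\\
p\le e^{an},\qquad \mu_n\ge O\big(t_n\vee\tau_ns_n\sqrt n\vee s_n\sqrt{|\log\tau_n|}\big),\qquad S\le O(ns_n^2),\label{old2}\\
\#\{\ell:\ |\alpha_\ell|\ge s_n/2\}\le S,\qquad \sum_{\ell:\,|\alpha_\ell|\le2t_n}\alpha_\ell^2\le \frac{S\log p}{n},\label{old3}
\end{gather}
where $O(\cdot)$ stands for a suitable constant multiple. Their proof uses two further conditions.

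$\bullet$ The terms $\tau_n$ and $\sqrt{\log p/n}$ in (\ref{old1}) carry a constant factor. This factor appears in their Proposition 1 and Lemma 2. In Theorem 2 of their 2010 paper, from which the lemmas come, the factors are at least $6M$ and $64\eta$. Condition (\ref{thr}) asks for less.

$\bullet$ The coefficients outside $\cI$ are at most $s_n/2$ in modulus: their bound on false positives counts only such indices (the set $\Omega_3$ of their Lemma 2). Since $s_n\le t_n$, condition (\ref{sep}) asks for no more.

Section~\ref{sec:ex} shows that the printed statement is false if either condition is omitted. Once they are restored, it is contained in Theorem~\ref{thm}, with $c=1/(64\eta^2)$. Of all the requirements in (\ref{old2}) and (\ref{old3}) we keep only $\mu_n\ge2t_n$, which the proof of MPT also uses. Their intermediate bounds on the probability of more than $k$ errors are neither used nor reproved here.

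For designs of small coherence, substitution in Theorem~\ref{thm} gives the following.

\begin{corollary}
Suppose that $\tau_n\le b\sqrt{\log p/n}$. Take $t_n=A\sqrt{\log p/n}$ with $A\ge4Mb\vee12\eta$, and any $s_n\in(0,t_n]$. If (\ref{size}), (\ref{signif}) and (\ref{sep}) hold with $\mu_n\ge2A\sqrt{\log p/n}$, then $P(\hI=\cI)\ge1-p^{-2}$.
\end{corollary}

\noindent Corollary 1 of MPT requires $\mu_n$ to be larger by a factor of order $\sqrt{\log n}$, and $S\le O(\log n)$.

\section{Illustration with three counterexamples}\label{sec:ex}

\subsection{The design}

Let $p=n$, let $e_1,\ldots,e_n$ be the canonical basis of $\R^n$, and let the errors be $N(0,1)$. For an integer $2\le N\le n$, put $\gamma=\sqrt{1-(N-1)/N^2}$ and
$$
X_1=\sqrt n\,\Big(\gamma e_1+\frac{e_2+\cdots+e_N}{N}\Big),\qquad X_\ell=\sqrt n\,e_\ell\quad(\ell\ge2).
$$
These columns are normalized and linearly independent, and $\tau_n=1/N$. We let $N\to\infty$ in three settings, each with $S=2$.

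\begin{center}
\begin{tabular}{ccccccc}
\hline
 & $n$ & $\alpha$ & $M$ & $\mu_n$ & $t_n$ & $s_n$\\ \hline
Ex1 & $N^2$ & $(1/2,1/4,0,\ldots,0)$ & $1$ & $1/2$ & $12\sqrt{\log n/n}$ & $t_n$\\
Ex2 & $N^2$ & $0$ & $1/4$ & $1$ & $\sqrt{\log n/n}$ & $t_n/2$\\
Ex3 & $N^3$ & $(2,0,\ldots,0)$ & $2$ & $2$ & $1/N$ & $\sqrt{\log N/n}$\\ \hline
\end{tabular}
\end{center}

In each setting, $ns_n^2\to\infty$, the level $\mu_n$ is fixed, and its lower bound in (\ref{old2}) tends to zero. The sum in (\ref{old3}) is eventually zero. Hence (\ref{size}) and (\ref{old1})--(\ref{old3}) hold for large $N$, whatever the constants. With $\cI$ given by (\ref{signif}), the printed statement would imply $P(\hI=\cI)\to1$.

\subsection{Failure of the selection}

We show that $P(\hI=\cI)\to0$ in all three settings. Recall that the largest modulus of $m$ independent $N(0,1)$ variables, divided by $\sqrt{2\log m}$, tends to $1$ in probability.

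\medskip\noindent{\bf Ex1: no separation.} Here $\cI=\{1\}$. For large $N$, condition (\ref{thr}) holds and $\alpha_2\ge2t_n$. By Proposition~\ref{prop}, $2\in\hI$ with probability tending to one.

\medskip\noindent{\bf Ex2: no factor on $\sqrt{\log p/n}$.} Here $\cI=\emptyset$ and $K_\ell=\eps_\ell/\sqrt n$ for $\ell\ge2$. With probability tending to one, the largest $|K_\ell|$ exceeds $t_n$, and its index is then a leader. Since $K_\cJ=G_\cJ\ha_\cJ$ and the absolute row sums of $G$ are at most $2$, some leader has $|\ha_\ell|\ge t_n/2=s_n$. So $\hI\ne\emptyset$.

\medskip\noindent{\bf Ex3: no factor on $\tau_n$.} Here $\cI=\{1\}$. The mean of $K_\ell$ is $2$ for $\ell=1$, is $2t_n$ for $2\le\ell\le N$, and is $0$ otherwise. Each $K_\ell$ is within $t_n$ of its mean, except on an event of probability at most $2N^3e^{-N/2}$. Outside this event $\cJ=\{1,\ldots,N\}$. The leaders then span the same space as $e_1,\ldots,e_N$, so the regression fits the first $N$ coordinates of $Y$ exactly. This gives
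$$
\sqrt n\,\ha_\ell=\eps_\ell-\frac{\eps_1}{\gamma N}\qquad(2\le\ell\le N).
$$
With probability tending to one, one of these numbers exceeds $\sqrt{\log N}=\sqrt n\,s_n$ in modulus, which produces a false positive.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Theorem~\ref{thm} follows at once from Proposition~\ref{prop}: we have $|\alpha_\ell|\ge2t_n$ on $\cI$ and $|\alpha_\ell|\le t_n/2$ outside $\cI$. We now prove the proposition, writing $t,s,\tau$ for $t_n,s_n,\tau_n$.

Put $\xi=\widetilde X^t\eps/n$, so that $K=G\alpha+\xi$, and let $\cE=\{\|\xi\|_\infty<t/4\}$. The columns being normalized, $E\,e^{\lambda\xi_\ell}\le e^{\lambda^2\eta^2/(2n)}$. Chernoff's inequality and a union bound give
$$
P(\cE^c)\le2p\,e^{-nt^2/(32\eta^2)}\le e^{-nt^2/(64\eta^2)},
$$
because $nt^2/(64\eta^2)\ge2\log p\ge\log(2p)$ by (\ref{thr}). The rest of the proof is deterministic. On $\cE$, for every index $\ell$ and every set $B$ of indices not containing $\ell$,
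\begin{equation}\label{key}
\Big|\xi_\ell+\sum_{m\in B}G_{\ell m}\alpha_m\Big|<\frac t4+\tau M\le\frac t2 .
\end{equation}

\medskip\noindent{\bf The leaders.} Taking $B=\{m:m\ne\ell\}$ in (\ref{key}) gives $|K_\ell-\alpha_\ell|<t/2$. So the set $\cL=\{\ell:|K_\ell|\ge t\}$ satisfies
\begin{equation}\label{incl}
\{\ell:\ |\alpha_\ell|\ge2t\}\ \subset\ \cL\ \subset\ \{\ell:\ |\alpha_\ell|>t/2\}.
\end{equation}
By the size condition $\#\cL\le2M/t$, whence $\tau\,\#\cL\le1/2$. In particular $\#\cL\le N$. Since $\cL$ carries the $\#\cL$ largest values of $|K_\ell|$, it follows that $\cJ=\cL$. As $\hI\subset\cJ$, the second inclusion in (\ref{incl}) is the claim on false positives.

\medskip\noindent{\bf The regression.} If $\cJ$ is empty, (\ref{incl}) leaves nothing to prove. Otherwise, for any $v\in\R^\cJ$,
$$
\|G_\cJ v\|_\infty\ \ge\ \|v\|_\infty-\tau\,\#\cJ\,\|v\|_\infty\ \ge\ \tfrac12\|v\|_\infty ,
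$$
so $G_\cJ$ is invertible. Take $v=\ha_\cJ-\alpha_\cJ$. Then $G_\cJ v=K_\cJ-G_\cJ\alpha_\cJ$ has coordinates $\xi_\ell+\sum_{m\notin\cJ}G_{\ell m}\alpha_m$, for $\ell\in\cJ$. By (\ref{key}) with $B=\cJ^c$ they are smaller than $t/2$ in modulus, and therefore $\|v\|_\infty<t$. An index with $|\alpha_\ell|\ge2t$ is a leader by (\ref{incl}), and it has $|\ha_\ell|>t\ge s$. This is the claim on false negatives. \qed

\bigskip\noindent{\bf Remark.} The factors $4$ and $12$ were chosen for convenience. Suppose that $\cI$ is the support of $\beta$, that $\mu_n\ge3t$, and only that $t\ge s$ and $t>M\tau$. On the event $\{\|\xi\|_\infty<t-M\tau\}$, inequality (\ref{key}) holds with $t$ in place of $t/2$. Then $\cL=\cI$ and $\tau\,\#\cL\le M\tau/\mu_n\le1/3$, so $\cJ=\cI$. The regression step gives $\|v\|_\infty<2t$, so $\hI=\cI$. Hence
$$
P(\hI\ne\cI)\le2p\,\exp\left(-\frac{n(t-M\tau)^2}{2\eta^2}\right).
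$$
In this setting the thresholds (\ref{old1}) as printed suffice for consistency when $M+\sqrt2\,\eta<1$ and $nt^2\to\infty$.

\vspace{0.5cm}

\noindent{\Large\bf References}

{\small
\begin{description}
\item[{\rm Bajwa, W. U., Calderbank, R. and Jafarpour, S.}] (2010). Why Gabor frames? Two fundamental measures of coherence and their role in model selection. arXiv:1006.0719.

\item[{\rm Ben-Haim, Z., Eldar, Y. C. and Elad, M.}] (2010). Coherence-based performance guarantees for estimating a sparse vector under random noise. \textit{IEEE Transactions on Signal Processing}, \textbf{58}. arXiv:0903.4579.

\item[{\rm Chen, Z., Li, J., Tian, K. and Zhu, Y.}] (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

\item[{\rm Donoho, D. L., Elad, M. and Temlyakov, V.}] (2006). Stable recovery of sparse overcomplete representations in the presence of noise. \textit{IEEE Transactions on Information Theory}, \textbf{52}, pp 6--18.

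\item[{\rm Genovese, C., Jin, J. and Wasserman, L.}] (2009). Revisiting marginal regression. arXiv:0911.4080.

\item[{\rm Huang, J., Jiao, Y., Liu, Y. and Lu, X.}] (2017). A constructive approach to high-dimensional regression. arXiv:1701.05128.

\item[{\rm Lounici, K.}] (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \textit{Electronic Journal of Statistics}, \textbf{2}, pp 90--102.

\item[{\rm Mougeot, M., Picard, D. and Tribouley, K.}] (2010). Learning Out of Leaders. arXiv:1001.1919, whose numbering we follow. Published in \textit{Journal of the Royal Statistical Society B}, \textbf{74} (2012), pp 475--513.

\item[{\rm Mougeot, M., Picard, D. and Tribouley, K.}] (2011). A new selection method for high-dimensional instrumental setting: application to the Growth Rate convergence hypothesis. arXiv:1103.3967.

\item[{\rm Varah, J. M.}] (1975). A lower bound for the smallest singular value of a matrix. \textit{Linear Algebra and its Applications}, \textbf{11}, pp 3--5.
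\end{description}}

\end{document}
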